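\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\zed}{\mathbb{Z}}
\newcommand{\seplog}{\mathsf{SL}}
\newcommand{\emp}{\mathsf{emp}}
\newcommand{\alloc}{\mathsf{alloc}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\head}{\mathsf{head}}
\newcommand{\reach}{\mathsf{reach}}
\newcommand{\Match}{\mathsf{Match}}
\newcommand{\wand}{\mathrel{-\!\!*}}
\newcommand{\pto}{\hookrightarrow}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Ack}{\textsc{Ackermann}}

\begin{document}

\title{Reasoning about Shapes and Addresses:\\ A Dichotomy for Layered Separation Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Reynolds, Iosif and Serban asked whether quantified Separation Logic over integer locations is decidable when arithmetic is limited to difference bounds or octagons. Without further restriction it is not, even for the prefix $\exists^*\forall^*$ and one record field. We study \emph{layered} formulae, in which the fields are grouped into layers. A formula about the pointers of one layer may relate two quantified addresses arithmetically only across a pointer. It communicates with other layers, and with octagonal formulae about addresses, only through properties of single locations. Reachability and arbitrary quantifier alternation are allowed, and the magic wand is restricted.

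We classify the heap shapes on which this logic is decidable. Let $\Cl$ be a class of graphs that contains an edge and is closed under minors and subdivisions, and suppose that some layer has at least two fields. Satisfiability over heaps whose layers lie in $\Cl$ is \Ack-complete if, for some $n$, $\Cl$ omits the disjoint union of $n$ copies of $K_{2,n}$. Otherwise it is undecidable. If every layer has one field, it is \Ack-complete over all heaps. The main step shows that the topological orderings of an MSO-definable set of directed acyclic graphs with minimal edge cuts of bounded size form a Petri net language.
\end{abstract}

\section{Introduction}

Separation Logic ($\seplog$) was designed for programs that manipulate memory directly. Such programs organize their cells in two ways at once. Pointers link the cells into lists and trees, while addresses place the same cells on a line. The invariants of memory allocators and garbage collectors relate the two.

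Consider, for instance, an allocator whose blocks consist of a header followed by a link. Its invariant may contain the following assertions, where $\reach(x)$ says that $x$ is an allocated cell reachable from the head of the free list:
\[\begin{array}{l@{\qquad}l}
\forall x .\ \reach(x) \leftrightarrow (x-1 \pto \mathsf{free}) & \text{exactly the free blocks are listed,}\\
\forall x \forall y .\ \reach(x) \wedge x \pto y \wedge y \neq \nil \rightarrow x<y & \text{the list is sorted by address,}\\
\forall x .\ \neg (x \pto \mathsf{free} \wedge x+2 \pto \mathsf{free}) & \text{no two free blocks are adjacent.}
\end{array}\]
Checking entailments between such assertions requires quantifiers, reachability and pointer arithmetic together. Reynolds, Iosif and Serban \cite{RIS17} showed that the $\exists^*\forall^*$ fragment of $\seplog$ is undecidable over integer locations with linear arithmetic. They asked whether difference bounds or octagonal constraints restore decidability, with a view to combining them with inductive definitions.

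The literal answer is negative (Theorem~\ref{thm:lower}). However, the assertions above use arithmetic in a disciplined way. The second compares two addresses only when one points to the other. The first connects the list to the address line through a property of a single cell. We call such formulae \emph{layered}. The goal of this paper is to determine the data structures for which they are decidable.

For pointer reasoning alone, bounded treewidth is sufficient \cite{IRS13}. Once addresses can be compared along pointers, treewidth two already leads to undecidability. The relevant parameter turns out to be the size of the largest \emph{bond}, i.e.\ minimal edge cut, after a bounded number of vertices have been deleted. We call it \emph{bond width}. Our contributions are the following:
\begin{enumerate}
\item The topological orderings of an MSO-definable set of directed acyclic graphs of bounded bond width form, effectively, a Petri net language (Theorem~\ref{thm:lin}). This result is independent of $\seplog$.
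\item Satisfiability and entailment of layered formulae are decidable over heaps whose layers have bond width at most a given bound (Theorem~\ref{thm:dec}). This covers doubly-linked lists, nested cyclic lists, trees with parent pointers, skip lists with a fixed number of levels, and overlays of any of these on the same cells. If each layer is a single field, no assumption on the heap is needed.
\item For classes of shapes closed under minors and subdivisions, this is the exact boundary as soon as a layer has two fields (Theorem~\ref{thm:main}). Except for edgeless classes, the decidable cases are \Ack-complete. Both lower bounds use only $\exists^*\forall^*$ properties with difference bounds.
\end{enumerate}

\medskip\noindent{\bf Related Work}
Quantified $\seplog$ is undecidable with two fields \cite{CYO01}. With one field, it is decidable without the magic wand and undecidable with it \cite{BDL12}. Echenim, Iosif and Peltier corrected a claim of \cite{RIS17} by showing that the $\exists^*\forall^*$ fragment is undecidable for two fields \cite{EIP18a}, and proved that the prenex fragment is decidable for one \cite{EIP18b}. These results concern uninterpreted locations. Further undecidability results in the presence of theories are given in \cite{HVW17,EP22}.

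Comparisons across a single pointer were introduced by Bansal, Brochenin and Lozes \cite{BBL09}, for ordered data stored in lists. Addresses differ from such data in that they are pairwise distinct and may be required to fill an interval. Communication through unary predicates is the principle of the combination method of \cite{WPK09}. Kotek, Veith and Zuleger \cite{KVZ16} combine MSO on bounded treewidth with two-variable counting logic, without a linear order.

The closest results concern two-variable logic with order. Its connection with Petri nets is due to Boja\'nczyk et al.\ \cite{BDMSS11}, whose encoding of counters by matchings we reuse in the lower bounds. Manuel and Zeume \cite{MZ13} reduce two-variable logic with a linear order, its successor and a second successor to Petri net reachability. In our terms, this is essentially the case of a single list. Charatonik and Witkowski \cite{CW16} treat a linear order with counting quantifiers and arbitrary binary relations, without reachability. Removing unwanted cycles by exchanging the targets of two edges is a familiar device in this literature. Lemma~\ref{lem:rewire} says exactly when it succeeds for trees under order constraints. The extremal argument of Lemma~\ref{lem:tree} resembles the construction of bond carvings in \cite{ST94}.

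\section{Preliminaries}

Graphs are finite, simple and undirected. The graph of a structure with unary and binary relations joins two distinct elements if some relation holds between them. We write $n \cdot K_{2,n}$ for the disjoint union of $n$ copies of the complete bipartite graph $K_{2,n}$.

\begin{definition}
A graph is \emph{$b$-narrow} if any two disjoint connected sets of vertices are joined by at most $b$ edges. Its \emph{bond width} is the least $b \geq 1$ such that deleting at most $b$ vertices leaves a $b$-narrow graph.
\end{definition}

Being $b$-narrow is inherited by subgraphs and is definable in monadic second-order logic (MSO). Forests are $1$-narrow, and adding an edge to a $b$-narrow graph gives a $2b$-narrow graph. Any two edges between two disjoint connected sets lie on a common cycle, so a graph is $b$-narrow if its blocks are. The shapes listed in the introduction therefore have bounded bond width, even with arbitrarily many pointers to $\nil$ and to a fixed set of program variables.

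\begin{lemma}\label{lem:tw}
A $b$-narrow graph has treewidth at most $b^2$.
\end{lemma}
\begin{proof}
It suffices to consider a block. Deleting a vertex leaves it connected, so all degrees are at most $b$. Fix a spanning tree and route each edge along the tree path between its ends. Each tree edge lies on at most $b$ routes, hence each vertex $z$ lies on at most $b^2$. Choose one end of each edge, and let the bag of $z$ contain $z$ and the chosen ends of the edges routed through $z$. This is a tree decomposition. \qed
\end{proof}

A \emph{vector addition system with states} (VASS) is a finite automaton with $\varepsilon$-moves and counters ranging over $\nat$. Each transition adds an integer vector to the counters. It accepts a word if some run on that word leads from the initial state to a final state, with all counters zero at both ends. VASS languages, also called Petri net languages, include the regular languages. They are effectively closed under intersection and under homomorphisms, including erasing ones.

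We use the following known results. The \emph{$q$-type} of a structure, possibly with distinguished elements, is its MSO theory of quantifier rank $q$.
\begin{enumerate}
\item[(K1)] The $q$-type of a disjoint union is determined by the $q$-types of its parts. Structures of equal $q$-type still have equal $q$-type after the same quantifier-free redefinition of their relations. Two coloured sets, finite or not, have the same $q$-type if each colour occurs equally often in both or at least $2^q$ times in both. These are standard Ehrenfeucht--Fra\"iss\'e arguments; see \cite[Ch.~5]{CE12}.
\item[(K2)] MSO-definable sets of words and of $\omega$-words are effectively regular and $\omega$-regular, respectively \cite{Buchi62}. Presburger-definable sets are effectively semilinear \cite{GS66}.
\item[(K3)] Given an MSO sentence, unary predicates $X_1,\ldots,X_m$ and a bound on treewidth, the set of vectors $(|X_1|,\ldots,|X_m|)$ over the finite models within that bound is effectively semilinear. If there is such a model, one can be computed \cite[Ch.~7]{CE12}.
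\item[(K4)] Nonemptiness of VASS is decidable \cite{Mayr81} and complete for the class \Ack\ under primitive recursive reductions \cite{LS19,CO21,Leroux21}.
\item[(K5)] A minor-closed class is defined by finitely many excluded minors \cite{RS04}, hence by an MSO sentence. For each planar graph $P$ and each $n$ there is $g$ such that every graph has either $n$ disjoint subgraphs with a $P$ minor, or at most $g$ vertices whose deletion leaves no $P$ minor \cite{RS86}.
\end{enumerate}
The constructions in (K2) and (K3) use finite automata and Parikh's theorem, and are primitive recursive.

\medskip\noindent{\bf The Layered Fragment of $\seplog$}
A \emph{heap} with $k\geq1$ fields is a finite partial map $h : \zed \rightharpoonup \zed^k$. A \emph{term} is a variable or a constant. Constants are uninterpreted integers, and stand for program variables or outermost existential variables. A \emph{model} consists of a heap and values for the constants. The atoms are:
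\begin{itemize}
\item $\emp$ (the heap is empty), $\alloc(t)$ ($t$ is in the domain of the heap), and the \emph{field atoms} $t \pto_i u$ ($t$ is allocated and its $i$-th field is $u$);
\item $t=u$, and $t \in X$ for a variable $X$ ranging over subsets of $\zed$;
\item the \emph{constraints} $\pm t \pm u \leq n$ (octagons) and $t \equiv r \pmod n$, for numerals $n,r$;
\item arbitrary Presburger formulae about the constants alone.
\end{itemize}
\emph{Difference bounds} are the constraints $t-u\leq n$ and $\pm t \leq n$. Formulae are built with $\neg$, $\wedge$, $\exists x$, $\exists X$, $*$ and $\wand$. As usual, $\varphi * \psi$ holds in $h$ if $h$ is the disjoint union of a heap satisfying $\varphi$ and a heap satisfying $\psi$. The formula $\varphi \wand \psi$ holds in $h$ if $h \uplus h'$ satisfies $\psi$ for each disjoint $h'$ satisfying $\varphi$. We write $t \mapsto \vec u$ for $\bigwedge_i t \pto_i u_i \wedge \neg(\neg\emp * \neg\emp)$, and treat $\nil$ as an ordinary constant. Set quantifiers make reachability, and MSO-definable inductive predicates such as those of \cite{IRS13}, available as abbreviations.

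A \emph{layering} is a partition of $\{1,\ldots,k\}$ into layers $F_1,\ldots,F_\ell$. An atom is \emph{neutral} unless it is a field atom or a constraint with two distinct variables. A \emph{guarded constraint} is a formula $x \pto_i y \wedge \pm x \pm y \leq n$, which we treat as an atom.

\begin{definition}\label{def:layered}
The atoms of \emph{kind} $0$ are the neutral atoms and all constraints. The atoms of kind $j\geq1$ are the neutral atoms, and the field atoms and guarded constraints with $i \in F_j$. A \emph{basic formula of kind $j$} is built from atoms of kind $j$ with all connectives and quantifiers, except that the operands of $\wand$ contain no quantifiers and no guarded constraints. \emph{Layered formulae} are generated as follows:
\begin{enumerate}
\item a basic formula of kind $j$ without free set variables is layered of kind $j$;
\item if $\varphi,\psi$ are layered of kind $j$, so are $\neg\varphi$, $\varphi\wedge\psi$ and $\exists x.\varphi$;
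\item if $\varphi$ is layered of kind $j$ and $c,\vec d$ are constants, so are $c \mapsto \vec d * \varphi$ and $c \mapsto \vec d \wand \varphi$;
\item a layered formula with at most one free variable is layered of every kind.
\end{enumerate}
\end{definition}

Rule 3 provides the heap updates of the weakest precondition calculus \cite{IO01}. Rule 4 is the only way to combine different kinds. For example, if $\theta(x)$ is layered, then so is $\theta(x+n)$, which abbreviates the formula $\exists y.\ y-x=n \wedge \theta(y)$ of kind $0$.

The \emph{graph of layer $j$} in a heap $h$ consists of the edges $\{a,a'\}$, $a \neq a'$, such that $a'$ is the $i$-th field of $h(a)$ for some $i \in F_j$. A model has \emph{bond width at most $b$} if the graph of each layer does. It is a \emph{$\Cl$-model} if the graph of each layer belongs to $\Cl$. Nothing is required of the union of the layers.

\section{Linearizations of Graphs of Bounded Bond Width}

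This section solves the underlying combinatorial problem, which is to place the vertices of a graph on a line so that each edge points in a prescribed direction. Consider structures whose elements carry letters from a finite alphabet $\Sigma$, with binary relations $E_1,\ldots,E_r$. For an MSO sentence $\sigma$ about such structures, let $\Lin_b(\sigma)$ be the set of words $w \in \Sigma^+$ on whose positions there exist relations
\[E_1,\ldots,E_r \subseteq \{(x,y) \mid x<y\}\]
such that the resulting structure satisfies $\sigma$ and has bond width at most $b$. The sentence $\sigma$ does not mention the order.

\begin{theorem}\label{thm:lin}
$\Lin_b(\sigma)$ is a VASS language. A VASS for it can be computed from $\sigma$ and $b$ in primitive recursive time.
\end{theorem}

We first treat trees. We then fold a narrow graph onto a tree in a way that respects the order of its vertices.

\subsection{Laying Out Trees}

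A \emph{grammar} consists of a finite set $\Gamma$ of symbols, each of which points either \emph{left} or \emph{right}, a root symbol $\rho\notin\Gamma$, and a semilinear set $R_\gamma \subseteq \nat^\Gamma$ for each $\gamma \in \Gamma\cup\{\rho\}$. Let $w$ be a word over $\Gamma\cup\{\rho\}$ with exactly one occurrence of $\rho$, the \emph{root}. A \emph{wiring} of $w$ maps each other position $x$ to a position $f(x)$, such that $f(x)>x$ if $w_x$ points right and $f(x)<x$ if it points left. We call $(x,f(x))$ a $w_x$-edge. The \emph{profile} of $f$ is
\[m(y,\gamma) = |\{x \mid w_x=\gamma,\ f(x)=y\}|.\]
The word $w$ is a \emph{layout} of the grammar if it has an acyclic wiring with $m(y,\cdot)\in R_{w_y}$ for all $y$.

Counters can check that some wiring exists, but this wiring may have cycles. We show that acyclicity can be replaced by a condition on the profile. The gap between positions $p$ and $p+1$ is \emph{$\gamma$-busy} if a $\gamma$-edge crosses it. The number of such edges is the absolute value of
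\[|\{x \leq p \mid w_x=\gamma\}| - \textstyle\sum_{y \leq p} m(y,\gamma),\]
so it depends only on $w$ and $m$. For $w_x=\gamma\in\Gamma$, write $x \leadsto y$ if $y$ lies strictly on the side of $x$ to which $\gamma$ points, $m(y,\gamma)>0$, and all gaps between $x$ and $y$ are $\gamma$-busy.

\begin{lemma}\label{lem:rewire}
Let $m$ be the profile of a wiring of $w$. There is an acyclic wiring with profile $m$ if and only if every position has a $\leadsto$-path to the root.
\end{lemma}
\begin{proof}
``$\Rightarrow$'' Every wiring $f$ with profile $m$ satisfies $x \leadsto f(x)$.

``$\Leftarrow$'' Call a wiring \emph{optimal} if it has the fewest cycles among those with profile $m$. Let $Z$ be the set of positions that lie on a cycle of some optimal wiring. The root is not in $Z$. It suffices to show that $Z$ is closed under $\leadsto$, because then $Z$ is empty.

Suppose that $x_0 \leadsto y$ with $x_0\in Z$ and $y \notin Z$. By symmetry, assume that $\gamma=w_{x_0}$ points right. Among all pairs $(g,x)$ such that $g$ is optimal, $x$ lies on a cycle $C$ of $g$, $w_x=\gamma$ and $x \leadsto y$, choose one with $g(x)$ largest. Since $y \notin Z$, we have $g(x)\neq y$. Choose a position $x'$ with $w_{x'}=\gamma$ as follows:
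\begin{enumerate}
\item[(a)] if $g(x)>y$, take $x'$ with $g(x')=y$, which exists because $m(y,\gamma)>0$;
\item[(b)] if $g(x)<y$, take $x'$ with $x' \leq g(x) < g(x')$, which exists because the gap after $g(x)$ is $\gamma$-busy.
\end{enumerate}
We claim that $x' \notin C$. In case (a), this follows from $y \notin Z$. In case (b), the gaps from $x'$ to $g(x')$ and from $g(x)$ to $y$ are $\gamma$-busy, so $x' \leadsto y$. Then $x'\in C$ would contradict the choice of $(g,x)$.

In particular $x' \neq g(x)$, so in both cases $x'<g(x)$ and $x<g(x')$. Exchanging the images of $x$ and $x'$ therefore gives a wiring $g'$ with profile $m$. Every cycle of $g'$ that is not a cycle of $g$ contains $x$ or $x'$.

Suppose that $x'$ and $x$ are in different connected components of $g$. If $x'$ lies on a cycle, the exchange merges that cycle with $C$. Otherwise, the path from $g(x')$ visits neither $x$ nor $x'$, so the exchange destroys $C$ and creates no cycle. Both contradict optimality.

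Hence $x'$ is in the component of $C$, but not on $C$. The path from $g(x')$ reaches $x$ without visiting $x'$, and so does the path from $g(x)$. Thus $g'$ has exactly one cycle on this component, and that cycle contains $x$ and $g'(x)=g(x')$. So $g'$ is optimal. In case (a) we obtain $y \in Z$, and in case (b) the pair $(g',x)$ contradicts the choice of $(g,x)$. \qed
\end{proof}

\begin{lemma}\label{lem:layout}
The layouts of a grammar form, effectively, a VASS language.
\end{lemma}
\begin{proof}
The VASS has a counter $n_\gamma$ for each $\gamma\in\Gamma$. At position $p$ it performs these steps:
\begin{enumerate}
\item If $w_p$ points left, it decrements $n_{w_p}$.
\item It guesses $m(p,\cdot)\in R_{w_p}$, as a base vector followed by any number of periods. It subtracts $m(p,\gamma)$ from $n_\gamma$ if $\gamma$ points right, and adds it if $\gamma$ points left. The support of $m(p,\cdot)$ is recorded in the control state.
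\item If $w_p$ points right, it increments $n_{w_p}$.
\item It guesses $B_p \subseteq \Gamma$, and checks $n_\gamma>0$ for each $\gamma \in B_p$ by a decrement followed by an increment.
\end{enumerate}
The control also checks that there is exactly one root, and that the condition of Lemma~\ref{lem:rewire} holds when ``the gap after $p$ is $\gamma$-busy'' is read as $\gamma \in B_p$. These are MSO properties of the sequence of symbols, supports and sets $B_p$, so they are regular by (K2).

An acyclic wiring gives an accepting run in which $n_\gamma$ counts the $\gamma$-edges crossing the current gap, and $B_p$ contains all $\gamma$ with $n_\gamma>0$. Conversely, in an accepting run, pair each unit decrement with an earlier unpaired unit increment of the same counter. At each position, all decrements of a counter precede its increments, so paired operations occur at different positions. The pairs form a wiring with profile $m$, in which the gap after $p$ is $\gamma$-busy for every $\gamma\in B_p$. Lemma~\ref{lem:rewire} gives an acyclic wiring with the same profile. \qed
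\end{proof}

\subsection{Folding a Graph onto a Tree}

Let $G$ be a connected graph whose vertices are integers. A \emph{folding} of $G$ is a tree $T$ whose nodes have integer \emph{heights}, together with a map that places each vertex $v$ at a node of height $v$, such that:
\begin{itemize}
\item the heights of adjacent nodes differ by one;
\item for each edge $\{u,v\}$ with $u<v$, heights increase along the tree path from $u$ to $v$, called the \emph{route} of the edge;
\item every edge of $T$ lies on a route.
\end{itemize}
Each node holds at most one vertex. Removing an edge of $T$ splits the vertices of $G$ into two nonempty \emph{sides}.

\begin{lemma}\label{lem:tree}
$G$ has a folding in which both sides of every tree edge are connected in $G$.
\end{lemma}
\begin{proof}
The path with one node for each integer from the least to the greatest vertex is a folding. Every folding has at most $\sum_{\{u,v\}} |v-u|$ edges, where the sum ranges over the edges of $G$. Choose a folding with the most edges.

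Suppose that a side $A$ of a tree edge $e$ splits into nonempty sets $A_1,A_2$ with no edge of $G$ between them. Replace $e$ and the subtree holding $A$ by two copies, both attached to the other end of $e$, and place $A_i$ in the $i$-th copy. Heights still increase along all routes. Keep only the union of the routes, which is a tree because $G$ is connected. Every old tree edge has a surviving copy. Both copies of $e$ survive, because each $A_i$ has a neighbour outside $A$. This folding has more edges, a contradiction. \qed
\end{proof}

If $G$ is $b$-narrow, each edge of this tree lies on at most $b$ routes. A node may still lie on arbitrarily many routes, as when many triangles share their middle vertex. This is why grammars are allowed semilinear rules.

\subsection{Proof of Theorem~\ref{thm:lin}}

We first dispose of the deleted vertices. Extend the letters to mark at most $b$ vertices individually, and to record at each vertex its relations to and from each marked vertex. Remove the corresponding pairs from $E_1,\ldots,E_r$. The original relations are definable from the new ones and the letters, so $\sigma$ can be rewritten accordingly. We add the conjuncts that marked vertices are isolated and that the graph is $b$-narrow. Uniqueness of the marks, and the requirement that removed pairs be increasing, are regular conditions on the word. By the closure properties of VASS languages, we may thus assume that ``the graph is $b$-narrow'' is a conjunct of $\sigma$. Let $q$ be the quantifier rank of $\sigma$.

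\medskip\noindent{\bf The grammar.}
A \emph{piece} is a nonempty finite structure with a tuple of at most $b$ distinguished vertices, its \emph{ports}. Let $\Theta$ be the set of $q$-types of connected $b$-narrow pieces. By Lemma~\ref{lem:tw} and (K3), we can compute $\Theta$ and a connected representative $P_\theta$ of each $\theta\in\Theta$. The symbols of the grammar are the triples $(\theta,a,d)$, where $\theta\in\Theta$, $a\in\Sigma\cup\{\varepsilon\}$, and $d$ is the direction in which the symbol points.

For $\mu\in\nat^\Gamma$ and $a\in\Sigma\cup\{\varepsilon\}$, a \emph{$(\mu,a)$-assembly} is a structure obtained as follows:
\begin{enumerate}
\item For each $\gamma=(\theta',a',d')$, take $\mu(\gamma)$ disjoint copies of $P_{\theta'}$. If $a\neq\varepsilon$, add a new vertex $v$ with letter $a$.
\item Call \emph{left terminals} the ports of the copies whose symbol points right, and \emph{right terminals} the ports of the copies whose symbol points left. The vertex $v$, if present, is both.
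\item Add to $E_1,\ldots,E_r$ any pairs $(u,u')$ of a left terminal $u$ and a right terminal $u'\neq u$.
\end{enumerate}
Let $\mu\in R_{(\theta,a,\mathrm{right})}$ if some $(\mu,a)$-assembly, with some tuple of left terminals as ports, has type $\theta$. Define $R_{(\theta,a,\mathrm{left})}$ in the same way with right terminals. Let $\mu\in R_\rho$ if some $(\mu,\varepsilon)$-assembly satisfies $\sigma$.

These sets are effectively semilinear. Indeed, the assemblies in question are $b$-narrow, since their $q$-type says so, and hence have treewidth at most $b^2$. Expand them by relations marking the pairs inside the copies. Also label each vertex of a copy with the symbol of that copy and with the vertex of the representative that it copies. The representatives are finitely many and connected, so the expanded assemblies that witness a given rule form an MSO-definable set. The vector $\mu$ counts the occurrences of one label per symbol, and (K3) applies.

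Observe that replacing a copy in an assembly by any piece of the same $q$-type does not change the $q$-type of the result. This follows from (K1), since the copy is attached to the rest only at its ports.

\medskip\noindent{\bf Correctness.}
Let $\pi$ be the homomorphism that maps $(\theta,a,d)$ to $a$ and $\rho$ to $\varepsilon$. We show that $\Lin_b(\sigma)$ consists of the nonempty images of layouts under $\pi$. The theorem then follows from Lemma~\ref{lem:layout}.

``$\supseteq$'' An acyclic wiring of a layout is a tree. Working upwards from the leaves, build a structure at each position $z$. To do so, perform an assembly that witnesses $m(z,\cdot)\in R_{w_z}$, with the pieces built at the children of $z$ in place of the representatives, and with $z$ itself as the new vertex, if there is one. By the observation above, the piece built at $z$ has the type recorded in $w_z$, and the structure built at the root satisfies $\sigma$. Its vertices are the positions not erased by $\pi$.

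By induction, the ports of the piece at $z$ are $\leq z$ if $w_z$ points right, and $\geq z$ if it points left. Indeed, a child whose symbol points right lies to the left of $z$, so all left terminals at $z$ are $\leq z$. Symmetrically, all right terminals are $\geq z$. It also follows that every added pair $(u,u')$ satisfies $u<u'$.

``$\subseteq$'' Take a structure witnessing $w\in\Lin_b(\sigma)$ and fold each component of its graph by Lemma~\ref{lem:tree}. Attach one node of each tree to a new root, higher than all other nodes. For a node $z$ other than the root, let $A_z$ be the set of vertices placed in its subtree. This set is connected, and at most $b$ edges leave it. Take as ports its vertices that have a neighbour outside. Label $z$ with the type of this piece, the letter of the vertex placed at $z$ (or $\varepsilon$), and the direction right or left according to whether its parent is higher or lower.

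Consider an edge $\{u,v\}$, $u<v$, whose route contains $z$. If $u\in A_z$, the route starts at $z$ or enters $z$ from a lower child, so $u$ is a left terminal at $z$. Symmetrically, if $v\in A_z$, then $v$ is a right terminal. Hence the substructure on $A_z$ is assembled from the pieces of the children as required. If the parent of $z$ is higher, every edge leaving $A_z$ has its smaller end in $A_z$, so the ports are left terminals. If the parent is lower, they are right terminals. Thus all rules of the grammar hold, including the rule at the root. Listing the nodes by height, with ties broken arbitrarily, gives a layout whose image is $w$. \qed

\section{Decidability and Complexity Results}

We now reduce layered $\seplog$ to an intersection of languages $\Lin_b(\sigma)$, one for each layer, and then prove the matching lower bounds.

\subsection{Eliminating the Separating Connectives}

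The treatment of the magic wand in the next lemma is the standard one for quantifier-free $\seplog$ \cite{CYO01,EIP18a}. We recall it to check that it preserves kinds.

\begin{lemma}\label{lem:elim}
Every layered formula is effectively equivalent to a layered formula of the same kind without $\emp$, $*$ and $\wand$.
\end{lemma}
\begin{proof}
Let $\varphi$ be quantifier-free and without guarded constraints. Fix values for its terms, and call these locations \emph{named}. Write $h\sim_N h'$ if the two heaps allocate the same named locations, satisfy the same field atoms of $\varphi$, and have equally many, or both at least $N$, unnamed cells. If $h\sim_{2N}h'$, each split of $h$ is matched by a split of $h'$ into $\sim_N$-equivalent parts. Each disjoint extension of $h$ is matched by one of $h'$, obtained by moving its unnamed cells to fresh locations. By induction, $\varphi$ is invariant under $\sim_N$ for $N=2^{|\varphi|}$.

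Once its heap-independent atoms are replaced by truth values, $\varphi$ is also invariant under permutations of $\zed$. Hence $\varphi$ is equivalent to a Boolean combination of its own atoms, equalities between its terms, atoms $\alloc(t)$, and statements that at least $n$ cells are allocated. The induction computes this combination, and all its components are available in the kind of $\varphi$. This removes $\wand$ from basic formulae.

To remove $\emp$ and $*$ from a basic formula, relativize it to a set variable $X$, initially the domain of the heap. Then $\emp$ becomes $X=\emptyset$ and $\alloc(t)$ becomes $t\in X$. A field atom or guarded constraint with source $t$ receives the conjunct $t\in X$, and $*$ quantifies over partitions of $X$.

For rule 3, suppose that $\varphi$ has been translated. Then $c\mapsto\vec d*\varphi$ is equivalent to $\bigwedge_i c\pto_i d_i\wedge\varphi^-$, where $\varphi^-$ adds the conjunct $t\neq c$ to each heap atom with source $t$. The formula $c\mapsto\vec d\wand\varphi$ is equivalent to $\alloc(c)\vee\varphi^+$, where $\varphi^+$ adds the disjunct $t=c$ to $\alloc(t)$, the disjunct $t=c\wedge u=d_i$ to $t\pto_i u$, and the disjunct $x=c\wedge y=d_i\wedge\delta(c,d_i)$ to $x\pto_i y\wedge\delta(x,y)$. All new atoms are neutral, and no free variables are added. \qed
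\end{proof}

\subsection{Integer Locations with Bounded Bond Width}

\begin{theorem}\label{thm:dec}
Given a layering, a layered sentence $\varphi$ and $b\geq1$, it is decidable in \Ack\ whether $\varphi$ has a model of bond width at most $b$. The same holds for entailment between layered sentences over such models.
\end{theorem}
\begin{proof}
Layered sentences are closed under Boolean operations, so it suffices to decide satisfiability. We apply Lemma~\ref{lem:elim} and proceed in five steps.

\smallskip\noindent\emph{Step 1: from $\zed$ to $\nat$.}
Rename each location $a\geq0$ to $2a$, and each $a<0$ to $-2a-1$. Given the parities of the new names, an octagonal constraint becomes an octagonal constraint. Over $\nat$, the constraint $x+y\leq n$ has finitely many solutions, and $-x-y\leq n$ is the negation of such a constraint. Thus each constraint becomes a Boolean combination of difference bounds and constraints on one term. Presburger formulae remain Presburger formulae. From now on, locations are natural numbers and guarded constraints are difference bounds.

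\smallskip\noindent\emph{Step 2: separating the kinds.}
Guess the truth values of the Presburger formulae about constants, and let $\beta$ be the conjunction expressing this guess. Represent each constant by a singleton predicate, and regard $\alloc$ as a unary predicate. For each formula $\theta(x)$ to which rule 4 was applied, introduce a predicate $Q_\theta$, replace $\theta$ by it, and add the axiom $\forall x.\ Q_\theta(x)\leftrightarrow\theta(x)$ to the original kind of $\theta$. We do this from the inside out, replacing a sentence $\theta$ by $\exists x.\,Q_\theta(x)$. Treat in the same way the neutral constraints, defined in kind $0$, and the neutral field atoms, defined in the kind of their field.

We obtain MSO sentences $\alpha,\sigma_1,\ldots,\sigma_\ell$ that share only unary predicates. The sentence $\alpha$ can be written over $(\nat,<)$. The sentence $\sigma_j$ uses equality, the fields of $F_j$ and their guarded constraints. We introduce one more predicate $H$. We add to $\sigma_j$ that each of its fields is a function with domain $\alloc$, whose arguments and values lie in $H$. It remains to satisfy $\alpha\wedge\beta\wedge\bigwedge_j\sigma_j$ with $H$ finite and bond width at most $b$.

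\smallskip\noindent\emph{Step 3: a finite window.}
The \emph{colour} of a location is the set of unary predicates that hold there. Let $q\geq1$ bound the quantifier ranks of the $\sigma_j$. A finite initial segment $W$ of $\nat$ is \emph{sufficient} if it contains $H$ and the constants, and every colour that occurs outside $W$ occurs at least $2^q$ times in $W$. If $H$ is finite, every long enough initial segment is sufficient. Locations outside $H$ are not incident to any pointer. By (K1), if $W$ is sufficient, then $\sigma_j$ holds on $\nat$ if and only if it holds on $W$.

Let $L_0$ be the set of finite words of colours that extend to an $\omega$-word satisfying $\alpha$ in which they form a sufficient segment. The set of such $\omega$-words, with the end of the segment marked, is MSO-definable. By (K2), $L_0$ is effectively regular. We must now find a word in $L_0$ that satisfies $\beta$, and fields on its positions that satisfy each $\sigma_j$ within the bound $b$.

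\smallskip\noindent\emph{Step 4: from distances to directions.}
Let $B\geq1$ bound the absolute values of the numerals in the guarded constraints. For each field $f$, annotate each allocated position $x$ with
\[o(x)\in\{-\infty,-B,\ldots,B,+\infty\}.\]
The intended value is $f(x)-x$ if this lies in $[-B,B]$, and the infinity of the same sign otherwise. A guarded constraint is then a field atom together with a condition on $o(x)$. Represent $f$ by its loops, recorded as $o(x)=0$, and by the relations
\[E^+=\{(x,f(x))\mid o(x)>0\},\qquad E^-=\{(f(x),x)\mid o(x)<0\}.\]
These consist of increasing pairs exactly when the signs of $o$ are correct. We enforce the correct magnitudes by further annotations, regular conditions on the word, and conjuncts of $\sigma_j$ that do not mention the order.

For short pointers, let $0<|d|\leq B$ and $0\leq r<B$. Mark the sets
\[S=\{x\mid o(x)=d,\ x\equiv r \ (\mathrm{mod}\ B)\}\quad\text{and}\quad S+d.\]
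It is a regular condition that both lie in the word and are marked correctly. Require in $\sigma_j$ that $f$ maps $S$ bijectively onto $S+d$. If $d>0$, the elements of $S$ satisfy $s_1<s_1+d\leq s_2<s_2+d\leq\cdots$. Working down from the largest element, the only such bijection with $f(s)>s$ is $s\mapsto s+d$. The case $d<0$ is symmetric.

For long pointers, annotate each position with a number $\kappa(x)\in\{1,\ldots,4B+3\}$ and with the set $K(x)=\{\kappa(z)\mid |z-x|\leq B\}$. Correctness of $K$ is a regular condition. Require in $\sigma_j$ that $\kappa(f(x))\notin K(x)$ whenever $o(x)=\pm\infty$. This forces $|f(x)-x|>B$. Conversely, if $o$ is correct, a suitable $\kappa$ exists. Indeed, consider the directed graph with an arc from $z$ to $f(x)$ whenever $o(x)=\pm\infty$ and $|z-x|\leq B$. It has no loops and has out-degree at most $2B+1$. Each of its subgraphs therefore has a vertex of degree at most $4B+2$, so it is $(4B+3)$-colourable.

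\smallskip\noindent\emph{Step 5: intersection.}
Let $L_1$ be the regular language of annotated words that project into $L_0$ and meet the regular conditions of Step 4. Let $\sigma'_j$ be the rewritten sentences. The value of a constant is the number of letters before its marked position. So the words satisfying $\beta$ form a VASS language $L_\beta$: count these letters and, at the end, subtract a vector of the semilinear set defined by $\beta$. Different layers have disjoint sets of fields, so their witnesses on a common word combine into one heap. Hence $\varphi$ has a model of bond width at most $b$ if and only if, for some guess in Step 2,
\[L_1\cap L_\beta\cap\Lin_b(\sigma'_1)\cap\cdots\cap\Lin_b(\sigma'_\ell)\neq\emptyset.\]
All constructions are primitive recursive. We conclude by Theorem~\ref{thm:lin} and (K4). \qed
\end{proof}

\subsection{Lower Bounds}

Call a sentence \emph{simple} if it comes with an equivalent first-order $\exists^*\forall^*$ sentence of $\seplog$ whose arithmetic consists of difference bounds. All sentences constructed below are simple.

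\begin{theorem}\label{thm:lower}
Fix a layering and a class $\Cl$ of graphs closed under minors and subdivisions.
\begin{enumerate}
\item If $\Cl$ contains an edge, the existence of a $\Cl$-model of a simple layered sentence is \Ack-hard.
\item If some layer has at least two fields and $\Cl$ contains $n\cdot K_{2,n}$ for every $n$, this problem is undecidable.
\item Satisfiability of $\exists^*\forall^*$ sentences with difference bounds, not required to be layered, is undecidable even for $k=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider a counter machine with transitions $\Delta=\{0,\ldots,M-1\}$, each of which changes at most one counter, by $\pm1$. Let $L=M+2$. We encode a sequence $a_0\ldots a_n$ of transitions by a heap with domain $\{pL,\,pL+1\mid 0\leq p\leq n\}$. The first field of the \emph{header} $pL$ is $pL+2+a_p$. The cell $pL+1$ is called a \emph{link}.

Let $\head(x)$ be $\alloc(x)\wedge\alloc(x+1)$, and let $e$ be a constant. The sentence $\mathsf{Path}$ states that:
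\begin{itemize}
\item $\head(0)$ holds, and all allocated cells lie in $[0,e+1]$;
\item if $\head(x)$, then $x+2,\ldots,x+L-1$ are not allocated, and $x\pto_1 x+2+a$ for some $a\in\Delta$;
\item if $\head(x)$ and $x\neq e$, then $\head(x+L)$, and the transition at $x+L$ starts in the state where the transition at $x$ ends;
\item the transition at $0$ leaves the initial state, and the one at $e$ enters a final state.
\end{itemize}
As heaps are finite, its models encode exactly the nonempty control paths from the initial state to a final state. For $A\subseteq\Delta$, let $A(x)$ say that $x-1$ is a header encoding a transition in $A$. These formulae are layered, because $x\pto_1 x+n$ is a formula with one free variable, expressible by guarded constraints.

For disjoint $A,A'\subseteq\Delta$, let $\Match(A,A')$ be the conjunction of
\[\begin{array}{l}
\forall x\forall y.\ A(x)\wedge x\pto_1 y\ \rightarrow\ A'(y)\wedge y\pto_1 x\wedge x<y,\\
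\forall x\forall y.\ A'(x)\wedge x\pto_1 y\ \rightarrow\ A(y)\wedge y\pto_1 x.
\end{array}\]
Here $x<y$ is read as guarded by $x\pto_1 y$. This sentence says that the first field pairs the $A$-links bijectively with later $A'$-links.

The quantifiers hidden in offsets such as $x+1$ bind uniquely determined values, so they can be read as universal or existential, as their polarity requires. Likewise, $x\pto_i y$ is equivalent both to $\exists\vec z.\,(x\mapsto\vec z*\top)\wedge z_i=y$ and to $\alloc(x)\wedge\forall\vec z.\,(x\mapsto\vec z*\top)\rightarrow z_i=y$. Finally, $\alloc(x)$ is $x\mapsto(x,\ldots,x)\wand\bot$. Hence all our sentences are simple.

\smallskip\noindent(1) Given a VASS, let $I_j$ and $D_j$ be the transitions that increment and decrement counter $j$. A control path is an accepting run if and only if, for each $j$, its increments can be paired bijectively with later decrements. Thus $\mathsf{Path}\wedge\bigwedge_j\Match(I_j,D_j)$ is satisfiable if and only if there is a nonempty accepting run. When building the model, let each unconstrained field point to its own cell. The graph of every layer is then a matching. It belongs to $\Cl$, since a matching is a minor of a subdivided edge. Now apply (K4).

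\smallskip\noindent(2) Assume that fields $1$ and $2$ are in the same layer. We reduce from the halting problem for two-counter machines that start and halt with zero counters. Write each zero test of counter $j$ as a transition in a set $C_j$ (close), followed immediately by one in a set $O_j$ (open). Begin each run by opening both counters and end it by closing both. Along any control path from the initial to the final state, $O_j$ and $C_j$ then alternate. The path is a halting run if and only if, between each $O_j$ and the next $C_j$, the increments of counter $j$ can be paired bijectively with later decrements.

Take the conjunction of $\mathsf{Path}$ and, for $j=1,2$, of $\Match(I_j,D_j)$, $\Match(O_j,C_j)$ and
\[\begin{array}{l}
\forall x\forall y\forall s\forall t.\ I_j(x)\wedge x\pto_1 y\wedge x\pto_2 s\wedge y\pto_2 t\\
\qquad\qquad\qquad\rightarrow\ O_j(s)\wedge s\pto_1 t\wedge s<x\wedge y<t.
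\end{array}\]
The two comparisons are guarded by the second field, so this sentence is layered. By alternation, $\Match(O_j,C_j)$ pairs each opening with the next closing. The last clause gives $s<x<y<t$, so each increment and its decrement lie between an opening and the next closing. Every model therefore encodes a halting run.

Conversely, a halting run gives a model, with loops in all unconstrained fields. Each component of a layer graph is an edge $\{s,t\}$ together with zero or more disjoint paths $s,x,y,t$. Such a graph is a minor of a subdivision of some $n\cdot K_{2,n}$, so it belongs to $\Cl$.

\smallskip\noindent(3) For the same machines, take $\mathsf{Path}$, the sentences $\Match(I_j,D_j)$ and
\[\forall x\forall y\forall z.\ I_j(x)\wedge x\pto_1 y\wedge x<z\wedge z<y\ \rightarrow\ \neg C_j(z),\]
for $j=1,2$. This clause, which is not layered, says that no increment is still waiting for its decrement at a zero test. The conjunction is satisfiable if and only if the machine halts. \qed
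\end{proof}

Part (3) answers the question of \cite{RIS17} for difference bounds, and hence for octagons. Its intended models are matchings, so bounding the bond width cannot replace the restriction to layered formulae.

\subsection{The Dichotomy}

\begin{theorem}\label{thm:main}
Fix a layering.
\begin{enumerate}
\item If every layer has one field, satisfiability of layered sentences over all heaps is \Ack-complete.
\item Suppose that some layer has at least two fields. Let $\Cl$ be a class of graphs that contains an edge and is closed under minors and subdivisions. If $\Cl$ omits $n\cdot K_{2,n}$ for some $n$, the existence of a $\Cl$-model of a layered sentence is \Ack-complete. Otherwise it is undecidable. The first case holds exactly when $\Cl$ has bounded bond width.
\end{enumerate}
\end{theorem}
\begin{proof}
All lower bounds are given by Theorem~\ref{thm:lower}. For (1), each component of the graph of one field has at most one cycle. This graph is therefore $2$-narrow, and Theorem~\ref{thm:dec} applies with $b=2$.

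For (2), the graph $n\cdot K_{2,n}$ has bond width at least $n$, because deleting fewer than $n$ vertices leaves one copy intact. So a class of bounded bond width omits one of these graphs.

Conversely, suppose that $\Cl$ omits $n\cdot K_{2,n}$, and let $G\in\Cl$. The graph $G'$ obtained by subdividing each edge once is in $\Cl$, so it does not contain $n$ disjoint $K_{2,n}$ minors. By (K5), there is a set $X'$ of at most $g$ vertices, with $g$ depending only on $n$, such that $G'-X'$ has no $K_{2,n}$ minor. Obtain $X$ from $X'$ by replacing each subdivision vertex with an end of its edge. The subdivision of $G-X$ is a subgraph of $G'-X'$. If two disjoint connected sets in $G-X$ were joined by $n$ edges, contracting them in this subdivision would give a $K_{2,n}$ minor. Hence $G$ has bond width at most $b=\max(g,n)$.

By (K5) again, the statement that the graph of layer $j$ belongs to $\Cl$ is a basic sentence of kind $j$. We add these sentences to the input and apply Theorem~\ref{thm:dec} with this $b$. \qed
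\end{proof}

For example, the graphs in which no two cycles share an edge fall on the decidable side. The graphs of treewidth at most two fall on the undecidable side.

\section{Conclusions and Future Work}

Limiting pointer arithmetic to difference bounds does not make $\exists^*\forall^*$ Separation Logic decidable. For layered formulae over heaps of bounded bond width, however, octagonal constraints can be combined with reachability and arbitrary quantifier alternation. Among classes of shapes closed under minors and subdivisions, the bound on bond width is necessary once a layer has two fields.

The dichotomy does not cover classes that are not closed under subdivisions, such as nested lists in which every cell points directly to the head of its own list. We also leave open whether formulae with two free variables can be shared between layers. Finally, the procedure inherits the complexity of Petri net reachability and has not been implemented. Its use in a solver would require identifying fragments for which a cheaper analysis of the resulting VASS is exact.

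\end{document}
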